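# Computability of Undiscounted Entropy-Regularized POMDPs with Controlled Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite partially observed Markov decision processes (POMDPs) with rational data, nonnegative undiscounted costs, and a stopping time chosen by the controller. No algorithm approximates their optimal values. We show that adding nonnegative rational multiples of the smoother entropy and the input-output entropy makes the value approximable to any accuracy, for all such POMDPs, if and only if both weights are positive. This follows from a complete classification of the nonnegative combinations of four one-step entropies. The algorithm also extends the recent approximability theorem for posterior-deterministic POMDPs, although we do not bound its running time.

## I. Introduction

Entropy costs are widely used in POMDPs for active state estimation [1]–[3]. Molloy and Nair [1] proposed *entropy-regularized* POMDPs (ERPOMDPs), which combine two such costs. The *smoother entropy* measures the uncertainty left in the state trajectory, and the *input-output entropy* measures the memory needed to record the observations and controls. Their horizon is geometrically distributed, which amounts to discounting, and their error bounds rely on it. In active estimation, however, the controller often decides for itself when it has seen enough. We ask whether the entropy terms can then take over the role of the discount.

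Without discounting or regularization, no algorithm approximates the value of a POMDP [4]–[6]. Positive results therefore restrict the model. They cover strictly positive running costs [7], [8], deterministic POMDPs [9], and revealing POMDPs [10]. Closest to our work, Fijalkow, Ghosh, Kniazev, Pérez, and Vandenhove [11] approximate reachability values of *posterior-deterministic* POMDPs, in which the state, control, and next observation determine the next state. None of these results settles our question. The dynamics of an ERPOMDP are arbitrary, and its entropy cost per step can be zero or arbitrarily small.

Our main result concerns finite rational models with nonnegative costs and controlled stopping. For this class, *the undiscounted ERPOMDP value is approximable if and only if both entropies are penalized* (Theorem V.2). The reason is a balance law. The entropy of the belief has one source and two sinks, and a regularizer must charge either for the source or for both sinks. The smoother and input-output entropies each charge for one sink.

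On the positive side, we give upper and lower bounds on the value and prove that they meet (Theorem IV.1). The approximability theorem of [11] is a special case. On the negative side, even the least attainable smoother entropy, with no other cost, cannot be approximated (Theorem V.1).

Section II states the problem, and Section III derives its belief-state form and the balance law. Sections IV and V contain the positive and negative results. Section VI draws operational consequences, and Section VII concludes.

*Notation:* We write $X^T=(X_0,\dots,X_T)$. Logarithms have base 2, and $H(\pi)$ is the entropy of a probability mass function (pmf) $\pi$. For a permutation $\sigma$, the pmf $\sigma\pi$ gives mass $\pi(x)$ to $\sigma(x)$.

## II. Problem Formulation

Let $\mathcal X,\mathcal U,\mathcal Y$ be finite sets of states, controls, and observations, and let $\Delta$ be the simplex of pmfs on $\mathcal X$. A *model* consists of an initial pmf $\rho\in\Delta$, a running cost $c(x,u)\ge0$, a terminal cost $c_T(x)\ge0$, and a kernel
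$$M_{u,y}(x,x')\triangleq p(X_{k+1}=x',Y_{k+1}=y\mid X_k=x,U_k=u),$$
all rational. The kernels of [1] have the *product form* $A^{x',x}(u)B^{x',y}(u)$. Our positive results allow any kernel, and our negative results use only the product form. We take $Y_0$ to be constant. An informative $Y_0$ would only add a constant and an average over finitely many initial beliefs.

At time $k$, a policy $\mu$ sees $I_k\triangleq(Y^k,U^{k-1})$ and, possibly at random, either stops or applies a control. Let $T$ be the time at which it stops. Let $\mathcal P$ be the set of policies for which $T$ is bounded, where the bound may depend on the policy. For rational $\beta,\lambda\ge0$, the *undiscounted ERPOMDP* is
$$\inf_{\mu\in\mathcal P}\;J_\mu+\beta H_\mu(X^T\mid I_T)+\lambda H_\mu(I_T),\tag{1}$$
where $J_\mu\triangleq E_\mu[c_T(X_T)+\sum_{k<T}c(X_k,U_k)]$. The second and third terms contain the smoother and input-output entropies.

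We call a quantity *approximable* if an algorithm, given any model and any rational $\varepsilon>0$, returns a rational number within $\varepsilon$ of it.

Our negative results start from probabilistic finite automata (PFAs). A PFA has a finite state set $Q$, an initial state $q_0$, a set of accepting states, and a rational stochastic matrix $P_a$ for each letter $a$. Let $\operatorname{acc}(v)$ be the probability that it is in an accepting state after reading the word $v$. We use two known facts ([4], [5]; see [6, Theorem 1 and Section 4.3]).

- **(F1)** For each fixed $\eta\in(0,1/2)$, no algorithm distinguishes PFAs with $\operatorname{acc}(v)>1-\eta$ for some $v$ from PFAs with $\operatorname{acc}(v)<\eta$ for all $v$.
- **(F2)** It is undecidable whether a PFA with transition probabilities in $\{0,1/2,1\}$ has a word $v$ with $\operatorname{acc}(v)>1/2$.

## III. Belief-State Forms and Entropy Balance

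This section places (1) in a four-parameter family of stopping problems on $\Delta$ and describes the controls that cost nothing.

### A. Four One-Step Entropies

For $\pi\in\Delta$ and $u\in\mathcal U$, let $(X,Y,X')$ have pmf $\pi(x)M_{u,y}(x,x')$. Write $p(y|\pi,u)$ for the pmf of $Y$, and $\Pi(\pi,u,y)$ for the pmf of $X'$ given $Y=y$. The belief state satisfies $\pi_0=\rho$ and $\pi_{k+1}=\Pi(\pi_k,U_k,Y_{k+1})$. For $f:\Delta\to\mathbb R$, let
$$(\mathsf P_uf)(\pi)\triangleq\sum_{y:\,p(y|\pi,u)>0}p(y|\pi,u)\,f(\Pi(\pi,u,y)).$$
Define the *branching*, *merging*, *learning*, and *noise* terms
$$\begin{aligned}G_b(\pi,u)&\triangleq H(X'\mid X,Y),&G_m(\pi,u)&\triangleq H(X\mid X',Y),\\ G_l(\pi,u)&\triangleq I(X;Y),&G_n(\pi,u)&\triangleq H(Y\mid X).\end{aligned}$$

**Lemma III.1.** The four terms are nonnegative, continuous, and concave in $\pi$, and
$$(\mathsf P_uH)(\pi)-H(\pi)=G_b(\pi,u)-G_m(\pi,u)-G_l(\pi,u).\tag{2}$$

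*Proof.* Nonnegativity is standard, and $G_b$ and $G_n$ are linear in $\pi$. Entropy and conditional entropy are continuous and concave in the joint pmf, which is linear in $\pi$. This covers $G_m$ and $G_l=H(Y)-G_n$. Expanding $H(X,X'|Y)$ in both orders gives $H(X'|Y)+G_m=H(X|Y)+G_b$. Substituting $H(X'|Y)=(\mathsf P_uH)(\pi)$ and $H(X|Y)=H(\pi)-G_l$ gives (2). ∎

Thus branching is the source of belief entropy, and merging and learning are its sinks. The next lemma carries the fixed-horizon identities of [1], [2] over to stopping times.

**Lemma III.2.** For every $\mu\in\mathcal P$,
$$H_\mu(X^T\mid I_T)=E_\mu\Big[H(\pi_T)+\sum_{k<T}G_m(\pi_k,U_k)\Big],\tag{3}$$
$$H_\mu(I_T)\ge E_\mu\Big[\sum_{k<T}(G_l+G_n)(\pi_k,U_k)\Big],\tag{4}$$
with equality in (4) if $\mu$ is deterministic.

*Proof.* Given $I_k$ and the decision to apply $U_k$, the triple $(X_k,Y_{k+1},X_{k+1})$ has the pmf used above, with $(\pi,u)=(\pi_k,U_k)$.

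The probability of a terminal history $i_T$ is $\prod_{k<T}p(y_{k+1}|\pi_k,u_k)$ times the probabilities of the policy's decisions. The latter are at most one, and equal one if $\mu$ is deterministic. Taking expected negative logarithms gives (4) and the case of equality.

The policy's factors cancel from the posterior pmf of the trajectory, so
$$p(x^T|i_T)=\rho(x_0)\prod_{k<T}\frac{M_{u_k,y_{k+1}}(x_k,x_{k+1})}{p(y_{k+1}|\pi_k,u_k)}
=\pi_T(x_T)\prod_{k<T}\frac{\pi_k(x_k)M_{u_k,y_{k+1}}(x_k,x_{k+1})}{p(y_{k+1}|\pi_k,u_k)\,\pi_{k+1}(x_{k+1})}.$$
The $k$th factor in the last product is the conditional pmf of $X$ given $(X',Y)$. Taking expected negative logarithms gives (3). ∎

### B. Reformulation as a Stopping Problem

For rational weights $w=(w_b,w_m,w_l,w_n)\ge0$, define
$$g(\pi,u)\triangleq\sum_x\pi(x)c(x,u)+(w_bG_b+w_mG_m+w_lG_l+w_nG_n)(\pi,u),$$
$$F(\pi)\triangleq\sum_x\pi(x)c_T(x)+w_mH(\pi),$$
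$$V(\pi)\triangleq\inf_{\mu\in\mathcal P}E_\mu\Big[F(\pi_T)+\sum_{k<T}g(\pi_k,U_k)\,\Big|\,\pi_0=\pi\Big].\tag{5}$$
The optimal cost over policies with $T\le n$ is attained by a deterministic policy and is given by
$$V_0=F,\qquad V_{n+1}=\min\Big\{F,\ \min_u\,[g(\cdot,u)+\mathsf P_uV_n]\Big\}.$$
Hence $V_n\downarrow V$, and deterministic policies suffice in (5). By Lemma III.2, *the value of (1) is $V(\rho)$ with $w=(0,\beta,\lambda,\lambda)$.*

If $f$ is continuous and concave, so is its positively homogeneous extension $\tilde f$ to nonnegative vectors. The same then holds for $(\mathsf P_uf)(\pi)=\sum_y\tilde f(\pi M_{u,y})$. Each $V_n$ is therefore continuous and concave. It follows that $V$ is nonnegative, concave, and upper semicontinuous, and that
$$V=\min\Big\{F,\ \min_u\,[g(\cdot,u)+\mathsf P_uV]\Big\}.\tag{6}$$

### C. Neutral Controls

Call $u$ *neutral* at $\pi$ if $g$, $G_b$, $G_m$, and $G_l$ all vanish at $(\pi,u)$. For nonempty $S\subseteq\mathcal X$, let $\Delta_S$ be the set of beliefs whose support is exactly $S$. Neutral controls only permute the entries of the belief.

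**Lemma III.3.** Whether $u$ is neutral at $\pi\in\Delta_S$ depends only on $(S,u)$ and is decidable. If it is neutral, there are a rational pmf $(p_y)$ and permutations $\tau_y$ of $\mathcal X$, computable from $(S,u)$, such that $p(y|\pi,u)=p_y$, and $\Pi(\pi,u,y)=\tau_y\pi$ whenever $p_y>0$.

*Proof.* We have $G_l=0$ exactly when all states in $S$ give the same observation pmf $(p_y)$. In that case, $G_b=0$ exactly when each $x\in S$ has a single successor for each $y$ with $p_y>0$. Then $G_m=0$ exactly when each of these successor maps $S\to\mathcal X$ is injective. Extend them to permutations $\tau_y$. Finally, under these conditions $g=0$ exactly when $c(\cdot,u)$ vanishes on $S$ and either $w_n=0$ or $(p_y)$ is a point mass. Every condition can be read from the data. ∎

Our positive results hold under either of two conditions, each required at all $(\pi,u)$.

- **(A)** *The source is charged:* $g=0$ implies $G_b=0$.
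- **(B)** *Both sinks are charged:* $g=0$ implies $G_m=G_l=0$.

Every model satisfies (A) if $w_b>0$, and every model satisfies (B) if $w_m,w_l>0$.

**Lemma III.4.** Let $\Phi=H$ under (A), or $\Phi=-H$ under (B). If $g(\pi,u)=0$ and $u$ is not neutral at $\pi$, then $(\mathsf P_u\Phi)(\pi)<\Phi(\pi)$.

*Proof.* Under (A) we have $G_b=0<G_m+G_l$. Under (B) we have $G_m+G_l=0<G_b$. Apply (2). ∎

## IV. Bounded-Error Solutions Without Discounting

The functions $V_n$ bound $V$ from above, so we need computable lower bounds that converge to it. Iterating (6) from zero fails in general, because a costless control can postpone stopping forever. We combine two familiar devices: eliminating costless cycles, as in interval iteration for finite Markov decision processes [12], and interpolating between belief points by concavity [13]. The new step is the proof of convergence.

### A. A Backup Across Neutral Controls

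For bounded $f:\Delta\to\mathbb R$, define the exit cost
$$(\mathsf Ef)(\pi)\triangleq\min\Big\{F(\pi),\ \min_{u\text{ not neutral at }\pi}[g(\pi,u)+(\mathsf P_uf)(\pi)]\Big\}.$$
Call $\mu\in\mathcal P$ *neutral* if it applies only controls that are neutral at the current belief. Define
$$(\mathsf Bf)(\pi)\triangleq\inf_{\mu\text{ neutral}}E_\mu[(\mathsf Ef)(\pi_T)\mid\pi_0=\pi].$$

**Lemma IV.1.**

(a) The operator $\mathsf B$ is monotone, and $\mathsf BV\le V$.

(b) For each $S$ there is a compact set $\mathcal D_S$ of pmfs on permutations such that, for all $\pi\in\Delta_S$ and all bounded $f$,
$$(\mathsf Bf)(\pi)=\min_{\nu\in\mathcal D_S}\sum_\sigma\nu(\sigma)(\mathsf Ef)(\sigma\pi),\tag{7}$$
$$V(\pi)\le\sum_\sigma\nu(\sigma)V(\sigma\pi)\quad\text{for every }\nu\in\mathcal D_S.\tag{8}$$

(c) If $f$ can be evaluated at rational beliefs, then $\mathsf Bf$ can be evaluated there to any accuracy.

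*Proof.* (a) Monotonicity is immediate. Cut any policy at the first time it stops or applies a non-neutral control. The part before the cut is neutral and costs nothing. The conditional cost of the remainder is at least $\mathsf EV$ at the belief reached. Hence $V\ge\mathsf BV$.

(b) By Lemma III.3, a neutral policy gives $\pi_k=\sigma_k\pi$, where $\sigma_k$ is a controlled Markov chain on permutations that starts at the identity. Its admissible controls and transition probabilities depend on $\pi$ only through $S$. Let $\mathcal D_S$ be the closure of the set of attainable laws of $\sigma_T$. This gives (7). By (6), $V(\pi_k)$ is a submartingale under a neutral policy. This gives (8) for attainable laws, and hence for their limits.

(c) The quantity (7) is the value of a finite optimal stopping problem. It equals $z(\mathrm{id})$, where $z$ is the largest solution of
$$z(\sigma)\le(\mathsf Ef)(\sigma\pi),\qquad z(\sigma)\le\sum_yp_y\,z(\tau_y\sigma)\quad\text{for all }u\text{ neutral at }\sigma\pi,$$
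and $p_y,\tau_y$ are those of $(\sigma S,u)$. Indeed, the finite-horizon values decrease to a solution, and by induction they dominate every solution. Finding $z$ is a linear program. By (7), rounding the exit costs by at most $\delta$ changes the answer by at most $\delta$. ∎

### B. Convergence of the Bounds

Let $\Xi_n$ be the set of beliefs with entries in $2^{-n}\mathbb Z$, and set $W_0=0$. Given $W_n$, compute for each $\xi\in\Xi_n$ a rational number
$$t_n(\xi)\in\big[(\mathsf BW_n)(\xi)-2^{-n},\ (\mathsf BW_n)(\xi)\big].$$
Let $W_{n+1}$ be the least concave function with $W_{n+1}\ge W_n$ on $\Delta$ and $W_{n+1}\ge t_n$ on $\Xi_n$. Its graph is the upper boundary of the convex hull of finitely many rational points. It is therefore continuous and can be evaluated by linear programming.

**Theorem IV.1.** Under (A) or (B), $W_n\uparrow V$ and $V_n\downarrow V$ uniformly on $\Delta$. Consequently, one algorithm, given a rational $\varepsilon>0$ and a model and weights satisfying (A) or (B), returns $V(\rho)$ to within $\varepsilon$ together with a deterministic $\varepsilon$-optimal policy in $\mathcal P$.

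*Proof.* If $W_n\le V$, then $t_n\le\mathsf BV\le V$ on $\Xi_n$, and concavity of $V$ gives $W_{n+1}\le V$. Hence $W\triangleq\sup_nW_n$ is concave and lower semicontinuous, with $0\le W\le V$.

*Step 1: $W\ge\mathsf BW$.* Let $\xi$ have dyadic entries. By (7), $(\mathsf Bf)(\xi)$ depends continuously on the values of $f$ at a fixed finite set of beliefs. For large $n$ we have $W_{n+1}(\xi)\ge(\mathsf BW_n)(\xi)-2^{-n}$, so $W(\xi)\ge(\mathsf BW)(\xi)$.

Each $\Delta_S$ is the relative interior of a face of $\Delta$, so the concave function $W$ restricts to a continuous function on it. As $\pi$ ranges over $\Delta_S$, the neutral controls at $\sigma\pi$, the possible observations, and the supports of the beliefs $\Pi(\sigma\pi,u,y)$ do not change. Thus $\mathsf BW$ also restricts to a continuous function on $\Delta_S$. Dyadic beliefs are dense in $\Delta_S$, so $W\ge\mathsf BW$ everywhere.

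*Step 2: an extremal belief.* The upper semicontinuous function $V-W$ attains its maximum $d$ on a nonempty compact set $K_0$. Suppose that $d>0$. On $K_0$ the function $V=W+d$ is lower semicontinuous, so its minimizers over $K_0$ form a nonempty compact set $K_1$. Choose $\pi\in K_1$ to minimize over $K_1$ the function $\Phi$ of Lemma III.4.

*Step 3: contradiction.* Let $\nu$ attain (7) at $\pi$ for $f=W$. For each $\sigma$ with $\nu(\sigma)>0$, fix a decision attaining $(\mathsf EW)(\sigma\pi)$. It is either to stop or to apply a non-neutral control $u_\sigma$. Put $C_f(\sigma)=F(\sigma\pi)$ in the first case, and
$$C_f(\sigma)=g(\sigma\pi,u_\sigma)+(\mathsf P_{u_\sigma}f)(\sigma\pi)$$
in the second. Step 1, (8), and (6) give
$$W(\pi)\ge\sum_\sigma\nu(\sigma)C_W(\sigma),\qquad V(\pi)\le\sum_\sigma\nu(\sigma)C_V(\sigma).\tag{9}$$
The difference $C_V(\sigma)-C_W(\sigma)$ is zero for a stop. Otherwise it is an average of values of $V-W$. Therefore
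$$d=V(\pi)-W(\pi)\le\sum_\sigma\nu(\sigma)[C_V(\sigma)-C_W(\sigma)]\le d,$$
and equality holds here and in (9). Since $d>0$, none of the chosen decisions is a stop.

Draw $\sigma\sim\nu$, apply $u_\sigma$ at $\sigma\pi$, and let $\pi'$ be the next belief. The equalities show that $\pi'\in K_0$ almost surely and that
$$V(\pi)=E[g(\sigma\pi,u_\sigma)]+E[V(\pi')].$$
Now $g\ge0$, and $\pi$ minimizes $V$ over $K_0$. Hence $g(\sigma\pi,u_\sigma)=0$ and $\pi'\in K_1$ almost surely. The controls $u_\sigma$ are thus costless but not neutral. Lemma III.4 and the permutation invariance of entropy give
$$E[\Phi(\pi')]<E[\Phi(\sigma\pi)]=\Phi(\pi),$$
which contradicts the choice of $\pi$. So $W=V$.

*Step 4: the algorithm.* The continuous functions $V_n-W_n$ decrease to zero on a compact set, so they converge uniformly by Dini's theorem. For $n=0,1,\dots$, search the finitely many deterministic policies with $T\le n$. Find one, together with a rational upper bound $\bar v_n$ on its cost, such that $\bar v_n\le V_n(\rho)+2^{-n}$. Halt when $\bar v_n-W_n(\rho)\le\varepsilon$. This eventually happens, and $W_n(\rho)\le V(\rho)\le\bar v_n$. ∎

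## V. Necessity of Both Entropies

We now show that the conditions on the weights cannot be relaxed. The main case is the smoother entropy on its own.

### A. The Smoother Entropy Alone

Fix $\eta=2^{-10}$ and a PFA. We construct a model whose hidden state has four parts:

- a constant *secret* $\theta$, which is a fair bit;
- an *alarm*, initially off, which stays on once it is switched on;
- a one-bit *register*, initially zero;
- a *token*, which is a dummy, a key, or a trap, where a trap also carries a state $q\in Q$.

Time is divided into rounds. Each round begins with a fresh token, uniform over the three types, with $q=q_0$ for a trap. The controls are the letters of the PFA and three further symbols $\mathtt f,\mathtt t,\mathtt e$.

| Control | Dummy | Key | Trap in state $q$ |
|---|---|---|---|
| letter $a$ | survives | survives | survives; $q$ moves by $P_a$ |
| $\mathtt f$ | survives | survives with probability $1/4$ | survives with probability $1/8$; $q\leftarrow q_0$ |
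| $\mathtt t$ | survives | survives with probability $1/4$ | survives iff $q$ is not accepting; $q\leftarrow q_0$ |
| $\mathtt e$ | miss | win | alarm on, then miss |

A surviving token produces a blank observation. A token that fails to survive announces its type and ends the round. A *miss* produces the observation "miss" and ends the round. If the alarm is on, a miss also writes a fresh fair bit into the register. A *win* announces $\theta$, after which the state is frozen and all observations are blank.

The idea is as follows. A key survives $j$ uses of $\mathtt f$ or $\mathtt t$ with probability $4^{-j}$, so learning $\theta$ takes about $4^j$ rounds. To keep the register quiet for that long, traps must survive with probability well below $16^{-j}$. Only a word that is almost always accepted achieves this. The control $\mathtt f$ first makes traps so rare that the PFA's own randomness costs almost nothing. Competitions between exponentially rare events go back to Freivalds [14] and underlie (F1).

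**Lemma V.1.** If $\operatorname{acc}(v)>1-\eta$ for some word $v$, then $\inf_\mu H_\mu(X^T|I_T)=0$.

*Proof.* Fix an integer $r\ge1$. In each round, apply the sequence $\mathtt f^{4r}(v\,\mathtt t)^r\,\mathtt e$ until the round ends. Stop after a win or after $N=3r2^{10r}$ rounds. Each round is won with probability $2^{-10r}/3$, so the probability of no win is at most $e^{-r}$.

Let $E_i$ indicate that round $i$ is played and its token is a trap that survives all $4r$ uses of $\mathtt f$. Then $P(E_i=1)\le2^{-12r}$, so $H(E_i)\le2^{-12r}(12r+2)$. If $E_i=0$, the observations determine the token throughout that round. If $E_i=1$, it remains to specify at most $r|v|$ states of the PFA.

A given round triggers the alarm with probability at most $2^{-12r}\eta^r=2^{-22r}$. The expected number of register bits is therefore at most $N^22^{-22r}$. The only other unknowns are $\theta$ and the last token drawn, and these are unknown only when there is no win. The chain rule gives
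$$H_\mu(X^T|I_T)\le e^{-r}\log6+N2^{-12r}\big(12r+2+r|v|\log|Q|\big)+N^22^{-22r}.$$
For fixed $v$, the last two terms are $O(r^24^{-r})$. Let $r\to\infty$. ∎

**Lemma V.2.** If $\operatorname{acc}(v)<\eta$ for every word $v$, then $\inf_\mu H_\mu(X^T|I_T)\ge1/8$.

*Proof.* By Section III-B, it suffices to consider a deterministic policy. In a terminal history, number the rounds that end in a miss by $i=1,\dots,L$. Let $j_i$ count the uses of $\mathtt f$ and $\mathtt t$ in the $i$th such round, and put $s_i=2^{-j_i}$.

We first bound the entropy from below. Let $b_i$ be the probability that a trap survives the controls preceding $\mathtt e$ in the $i$th such round. Each $\mathtt t$ follows a word read from $q_0$, so a trap survives it with probability greater than $1-\eta>1/8$. Hence $s_i^3\le b_i\le1$.

Neither the alarm nor the register affects the observations, so the likelihood of the history factorizes over rounds. Given the history, the tokens of the $L$ misses are thus independent, and the $i$th is a trap with probability
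$$\alpha_i=\frac{b_i}{1+b_i}\ge\frac{s_i^3}{2}.$$
A bit is written at the $i$th miss with conditional probability
$$\phi_i=1-\prod_{l\le i}(1-\alpha_l)\ge\frac12\min\Big\{1,\sum_{l\le i}\alpha_l\Big\}.\tag{10}$$
Put $Z=\sum_{i\le L}\phi_i$ and $z=E[Z]$. Given the history and the token trajectory, the written bits are independent and fair. If there is no win, $\theta$ is a further independent fair bit. Since conditioning reduces entropy,
$$H_\mu(X^T|I_T)\ge1-P(\text{win})+z.\tag{11}$$

Next we bound the probability of a win. When $\mathtt e$ is applied after $j$ uses of $\mathtt f$ and $\mathtt t$ in a round, the posterior odds of key to dummy are $4^{-j}$. A win is then at most $4^{-j}$ times as likely as a miss. Summing over the histories at which $\mathtt e$ is applied gives
$$P(\text{win})\le E\Big[\sum_{i\le L}s_i^2\Big].\tag{12}$$

It remains to compare (12) with $z$. In a fixed terminal history, let $\ell\in\{0,\dots,L\}$ be the largest index with $\sum_{i\le\ell}\alpha_i\le1$. For $i>\ell$, (10) gives $s_i^2\le1\le2\phi_i$. Summing (10) over $i\le\ell$ gives $\sum_{i\le\ell}(\ell-i+1)s_i^3\le4Z$. By Hölder's inequality and $\sum_{k\ge1}k^{-2}<27/16$,
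$$\sum_{i\le\ell}s_i^2\le\Big(\sum_{i\le\ell}(\ell-i+1)s_i^3\Big)^{2/3}\Big(\sum_{k\ge1}k^{-2}\Big)^{1/3}\le3Z^{2/3}.$$
Jensen's inequality and (12) now give $P(\text{win})\le3z^{2/3}+2z$. By (11),
$$H_\mu(X^T|I_T)\ge\max\{z,\ 1-3z^{2/3}-z\}.$$
The first entry increases in $z$, the second decreases, and both equal $1/8$ at $z=1/8$. ∎

**Theorem V.1.** No algorithm distinguishes models with $\inf_{\mu\in\mathcal P}H_\mu(X^T|I_T)=0$ from models in which this infimum is at least $1/8$. This holds even for product-form kernels with $G_n\equiv0$.

*Proof.* The first claim follows from (F1) and Lemmas V.1 and V.2.

For the second, split each step in two, using states $(x,y,0)$ and $(x,y,1)$ and starting at $(X_0,\text{blank},0)$. From $(x,y,0)$, control $u$ leads to $(x',y',1)$ with probability $M_{u,y'}(x,x')$ and produces a fixed symbol. From $(x',y',1)$, every control leads to $(x',y',0)$ and produces $y'$. The observation is a function of the new state, which gives the product form. It is also a function of the old state, which gives $G_n\equiv0$.

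Postponing a stop from an odd time to the next time cannot increase the smoother entropy, since the extra transition is deterministic. Deterministic policies that stop at even times attain the same smoother entropies as deterministic policies in the original model. The infimum is therefore unchanged. ∎

### B. Classification of the Regularizers

**Theorem V.2.** Fix rational weights $w\ge0$. Over the models of Section II, $V(\rho)$ is approximable if and only if
$$w_b>0\qquad\text{or}\qquad\min\{w_m,w_l\}>0.$$
In particular, the value of (1) is approximable if and only if $\beta>0$ and $\lambda>0$.

*Proof.* Sufficiency is Theorem IV.1. If the condition fails, then $w_b=0$, and either $w_m=0$ or $w_m>0=w_l$.

Suppose $w_m=0$. View a PFA as a model with a single observation, so that $G_l=G_n=0$. Let $c=0$, and let $c_T$ indicate the non-accepting states. Then $V(\rho)=1-\sup_v\operatorname{acc}(v)$, and (F1) applies.

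Suppose $w_m>0=w_l$. Take the models of Theorem V.1 with $G_n\equiv0$ and $c=c_T=0$. By (3), $V(\rho)=w_m\inf_\mu H_\mu(X^T|I_T)$, which is not approximable. ∎

Even with both entropies, approximation cannot be improved to exact comparison.

**Theorem V.3.** For any fixed rational $\beta,\lambda>0$, it is undecidable whether the value of (1) is strictly below a given rational number.

*Proof.* Take a PFA as in (F2), and let $h(q,a)\in\{0,1\}$ be the entropy of row $q$ of $P_a$. Add a costless absorbing state, and let the observation report only whether it has been entered. Under each letter, the process is absorbed with probability $1/2$ and otherwise follows the PFA.

At every reachable belief, $G_l=0$. Before absorption, $G_n=1$ and $G_b(\pi,a)=\frac12\sum_q\pi(q)h(q,a)$. Since $H(\rho)=0$, (2) and (3) show that the smoother entropy equals $E[\sum_{k<T}G_b(\pi_k,U_k)]$. Choose $c(q,a)=\beta(1-h(q,a))/2$. Under a deterministic policy, each step taken before absorption then contributes exactly $\kappa=\lambda+\beta/2$ to (1).

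Let $c_T=\kappa$ on accepting states and $c_T=3\kappa$ on the rest of $Q$. A deterministic policy amounts to a word $v$, read until absorption, and its cost is
$$\kappa\sum_{k<|v|}2^{-k}+2^{-|v|}\kappa\,(3-2\operatorname{acc}(v))=2\kappa+2^{-|v|}\kappa\,(1-2\operatorname{acc}(v)).$$
The value is below $2\kappa$ exactly when $\operatorname{acc}(v)>1/2$ for some $v$. ∎

## VI. Operational Consequences and Relationships

We return to the discount factor and the data-logging interpretation of [1], and then to unregularized POMDPs.

### A. Choosing the Discount Factor

Suppose that a product-form model has an *idle* control, which keeps the state fixed, produces a constant observation, and has zero running cost. Let $V^\gamma$ be the value function of the ERPOMDP of [1] with discount factor $\gamma$. By [1, Section III], it is the fixed point of the monotone contraction
$$f\mapsto(1-\gamma)F+\gamma\min_u\,[g(\cdot,u)+\mathsf P_uf].$$

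**Corollary VI.1.** For models with an idle control, $V^\gamma(\rho)\to V(\rho)$ as $\gamma\uparrow1$. An algorithm that takes such a model and $\varepsilon>0$, and returns a rational $\gamma<1$ with $|V^\gamma(\rho)-V(\rho)|\le\varepsilon$, exists if and only if $\beta,\lambda>0$.

*Proof.* By (6), the contraction maps $V$ to a function that is at least $V$, so $V\le V^\gamma$. Following an optimal policy for $V_n$, and idling where it would stop, gives
$$V^\gamma\le V_n+(1-\gamma^n)\max_\Delta F.$$
This proves convergence. If $\beta,\lambda>0$, Theorem IV.1 supplies a suitable $n$, and hence $\gamma$. Conversely, $V^\gamma(\rho)$ can be approximated by value iteration, and adding an idle control to a model leaves $V$ unchanged. An algorithm for $\gamma$ would therefore make $V(\rho)$ approximable. ∎

### B. Memory Needed for Active State Estimation

In [1], the input-output entropy represents the memory used by a data logger. Let $D(R)$ be the infimum of the average of $J_\mu+\beta H_\mu(X^T|I_T)$ over finite mixtures of policies whose average input-output entropy is at most $R$. The policy drawn from the mixture is assumed known to the decoder.

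**Corollary VI.2.**

(a) For rational $\beta,R>0$, $D(R)$ is approximable, but $\lim_{R\to\infty}D(R)$ is not.

(b) No computable function $R\ge1$ of the model has the following property: whenever the smoother entropy has infimum zero, some policy has smoother entropy at most $1/16$ and input-output entropy at most $R$.

*Proof.* (a) Let $\psi(\lambda)$ be the value of (1). Clearly $\psi(\lambda)-\lambda R\le D(R)$ for all $\lambda\ge0$. The function $D$ is convex and nonincreasing on $[0,\infty)$, with $0\le D\le F(\rho)$. It therefore has a subgradient $-\lambda^*$ at $R$ with $0\le\lambda^*\le F(\rho)/R$, and equality holds at $\lambda^*$.

Since $\psi$ is nondecreasing, rounding $\lambda^*$ up to a *positive* multiple of $\delta$ loses at most $\delta R$. Finitely many calls to Theorem IV.1 thus approximate $D(R)$. The limit equals $\psi(0)$, which is not approximable by Theorem V.2.

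(b) We may take $R$ to be an integer. Set $c=c_T=0$, $\beta=1$, and $\lambda=1/(32R)$. The two cases of Theorem V.1 would then have values at most $3/32$ and at least $1/8$. Theorem IV.1 would distinguish them. ∎

### C. Relationship to Unregularized POMDPs

Call a pair $(x,u)$ *posterior-deterministic* if, for each $y$, at most one $x'$ has $M_{u,y}(x,x')>0$.

**Corollary VI.3.** The value $\inf_{\mu\in\mathcal P}J_\mu$ is approximable over the models in which every pair with $c(x,u)=0$ is posterior-deterministic.

*Proof.* Such models satisfy (A) with $w=0$. ∎

If all pairs are posterior-deterministic, take $c=0$, make the target states absorbing, and let $c_T$ indicate the other states. Then $1-V(\rho)$ is the reachability value, and we recover the approximability theorem of [11]. Corollary VI.3 additionally allows arbitrary dynamics wherever the running cost is positive.

The argument in [11] analyzes end components of belief supports, and its non-distinguishing components play a role similar to our neutral controls. Monotonicity of the expected belief entropy was observed for multiple-environment models in [15]. Condition (B) reverses that monotonicity: costless controls can only raise the expected belief entropy.

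## VII. Conclusion

For finite rational POMDPs with nonnegative costs and controlled stopping, the smoother and input-output entropies together make the undiscounted value approximable. Neither does so alone, and exact comparison remains undecidable with both. Our algorithm certifies its own error, but its termination proof uses compactness. An explicit bound on the horizon it requires remains open.
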